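# Optimal Adaptive Importance Sampling for Stochastic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sampling schemes with the best guarantees for Stochastic Coordinate Descent (SCD) inspect all $n$ coordinates before updating one. We give a scheme that uses only the outcomes of past updates and adds $O(\log n)$ operations per iteration. For general convex separable regularizers it reaches expected suboptimality $\varepsilon$ in $O(\Gamma+n\Gamma^{1/3})$ iterations. Here $\Gamma=R^2/(\beta\varepsilon)$, $1/\beta$ is the smoothness constant and $R$ is a weighted $\ell_1$ radius of the level set. This is optimal up to a constant among rules based on residuals, gaps or progress, whereas fixed sampling needs $\Omega(n\Gamma)$ iterations. A duality gap certificate costs only a logarithmic factor in the second term.

**Keywords.** *coordinate descent, adaptive sampling, duality gap, lower bounds, lasso, svm*

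## 1 Introduction

Coordinate descent is a standard solver for problems of the form

$$\min_{\alpha\in\mathbb R^n}\; D(\alpha):=f(A\alpha)+\sum_i g_i(\alpha_i),\qquad A=[a_1,\dots,a_n], \tag{1.1}$$

where $f$ is convex and $1/\beta$-smooth and each $g_i$ is convex. Its speed depends on how the coordinates are drawn.

Perekrestenko [1, Theorem 4.8] analyzed arbitrary adaptive distributions when each $g_i$ has $L_i$-bounded support. After a logarithmic warm-up, that theorem gives duality gap $\varepsilon$ in $O(\bar F/\varepsilon)$ iterations. The constant $\bar F$, written $n^2F^\circ$ there, bounds the expectation of $\frac1\beta\sum_i\|a_i\|^2\kappa_i^2/p_i$, where $\kappa_i$ are the dual residuals and $p_i$ the sampling probabilities.

This leaves two difficulties. First, on the Lasso the bound on $\bar F$ is quadratic in the number of nonzero residuals, even for the best distribution. Second, computing that distribution takes a pass over the data in every iteration, and the cheap substitutes in [1] are heuristics. We address both by changing only the sampling.

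**Contributions.** Let $R$ be the radius of the initial level set in the norm $\sum_i\|a_i\||\alpha_i|$, and let $\Gamma=R^2/(\beta\varepsilon)\ge1$.

- We give a parameter-free scheme with which SCD needs $O(\Gamma+n\Gamma^{1/3})$ iterations, each accessing one column. The leading term is that of greedy selection (Theorem 4.6).
- We certify accuracy $\varepsilon$ by a duality gap within $O(\Gamma+n(\Gamma\ln^2n)^{1/3})$ line searches (Theorem 4.7). For the coordinate-wise gap of [1], the leading constant $\bar F$ becomes $\sqrt{\bar FR^2/\beta}$ (Theorem 4.8).
- We prove a matching lower bound $\Omega(\Gamma+n\Gamma^{1/3})$ for adaptive sampling, and $\Omega(n\Gamma)$ for fixed sampling (Theorem 4.12).

Section 2 reviews earlier results and Section 3 defines the scheme. Section 4 contains the analysis. Section 5 specializes it to SVM and Lasso, and Section 6 concludes.

## 2 Related work

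Uniform sampling was analyzed by Shalev-Shwartz and Tewari (2011) [3] for the Lasso and by Shalev-Shwartz and Zhang (2013) [4] for SVM. Zhao and Zhang (2015) [5] studied fixed importance sampling, and Csiba et al. (2015) [6] sampled by dual residuals. The thesis [1] and its conference version [2] carried adaptivity over to general convex regularizers, in the framework of Dünner et al. (2016) [7].

Rates in terms of $\ell_1$ distances are known for greedy selection: see Dhillon et al. (2011) [8], Nutini et al. (2015) [9], and Karimireddy et al. (2019) [10] for Lasso and SVM. These methods need a full gradient or an inner product search in each step. Cheaper rules use past progress [11], bandit estimates [12] or safe gradient bounds [13]. To our knowledge, none was proved to attain the greedy rate in the worst case. Rewarding a coordinate for its progress is the idea of [11]. Our logarithmic potential is related to the reweighting arguments of Clarkson [14] and Auer et al. [15].

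Accelerated coordinate descent [16, 17] guarantees $O(n\sqrt\Gamma)$ iterations on this class. Our bound is smaller for $1\ll\Gamma\ll n^2$, although the method has no momentum.

The closest bounds come from a different family of methods. Carmon et al. (2021) [18] and Asi et al. (2021) [19] minimize a maximum of $n$ Lipschitz convex functions to accuracy $\eta$ with $\tilde O(n\eta^{-2/3}+\eta^{-2})$ evaluations, by accelerating a Euclidean ball oracle. For smooth functions, [18] improves the second term to $\sqrt n/\eta$. See [20] for the simplex and [21] for recent work on linear separation. The dual of an $\ell_1$-constrained problem has this max structure, with $\eta^{-2}$ in the role of $\Gamma$, so the exponent $1/3$ has appeared before. What is new here is that sampling alone attains it, with no logarithmic loss, for every norm and all separable regularizers. Our lower bound uses Nesterov's chain [22], hidden by a random permutation as in [18].

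## 3 Preliminaries

### 3.1 Primal-dual setting

Let $n\ge2$ and $a_i\ne0$. The function $f$ is convex and $1/\beta$-smooth with respect to an arbitrary norm $\|\cdot\|$, and the $g_i$ are closed, proper and convex. Put

$$w(\alpha)=\nabla f(A\alpha),\qquad \|\alpha\|_A=\sum_i\|a_i\||\alpha_i|.$$

Fix $\alpha^{(0)}\in\operatorname{dom}D$ and a set $\mathcal U\supseteq\{D\le D(\alpha^{(0)})\}$. We assume

$$\|u-\alpha^{(0)}\|_A\le R\qquad\text{for all }u\in\mathcal U. \tag{3.1}$$

Then $D$ has a minimizer $\alpha^*\in\mathcal U$, with value $D^*$. Under the bounded support assumption of [1] one may take $\mathcal U=\operatorname{dom}D$ and $R=2\sum_iL_i\|a_i\|$. Section 5 gives much smaller choices.

### 3.2 Duality gap and dual residuals

The function $\mathcal L(u,w)=w^\top Au-f^*(w)+\sum_ig_i(u_i)$ is concave in $w$ and at most $D(u)$. Hence

$$G_{\mathcal U}(\alpha,w):=D(\alpha)-\inf_{u\in\mathcal U}\mathcal L(u,w)\;\ge\;D(\alpha)-D^*.$$

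This is the duality gap after restricting the regularizer to $\mathcal U$, as in the Lipschitzing trick of [7]. For $\mathcal U=\operatorname{dom}D$ it is the gap used in [1], and we write $G(\alpha)$ for its value at $w=w(\alpha)$.

When the supports are bounded, the infimum defining $G(\alpha)$ is attained at some $u$. The dual residuals are then $\kappa_i=u_i-\alpha_i$.

### 3.3 The algorithm

For $z\ge0$ let $\pi(z)=z/\|z\|_1$, with $\pi(0)$ uniform. Iterations are grouped into *windows*, each consisting of $J$ epochs of $n$ iterations.

> **Algorithm 1** One window (start $x^0$, anchor $c$, length $T=nJ$)
>
> Set $v=\omega=0\in\mathbb R^n$. For $t=0,\dots,T-1$:
>
> 1. With $b_i=\|a_i\||x_i^t-c_i|$, draw $i=i_t$ from
> $$p^t=\tfrac15\big(\pi(\mathbf 1)+\pi(b)+\pi(v)+\pi(\omega)+q^t\big).$$
> 2. Obtain $x^{t+1}$ by minimizing $D$ along coordinate $i$.
> 3. Put $\delta_t=\sqrt{D(x^t)-D(x^{t+1})}$. Add $\delta_t^2$ to $v_i$ and $n^{t/T}\delta_t$ to $\omega_i$.

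Here $q^t$ is any distribution determined by the past. It is uniform by default.

> **Algorithm 2** SCD with progress-based sampling
>
> Starting at $\alpha^{(0)}$, minimize once along each coordinate. Then run windows of lengths $T=n,2n,4n,\dots$ with anchor $\alpha^{(0)}$.

The window of length $T$ leads from $\alpha^{(T)}$ to $\alpha^{(2T)}$. The coordinate update is exactly that of [1, Algorithm 1].

## 4 Theoretical analysis

We first analyze one window and then derive the rates. The letter $K$ denotes an absolute constant that may change from line to line.

Rescaling the norm and the variables leaves the algorithm and $R^2/\beta$ unchanged. In Section 4.1 and in all proofs of upper bounds we therefore assume $\beta=\|a_i\|=1$, so that $\|\cdot\|_A=\|\cdot\|_1$.

### 4.1 Core lemma

Define $\sigma_i(x)\ge0$ by $\sigma_i(x)^2=D(x)-\min_hD(x+he_i)$. The first step is the usual descent estimate [4], [1, (4.2)], applied to an arbitrary point $u$.

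**Lemma 4.1** *For $x,u\in\operatorname{dom}D$,*

$$D(x)-\mathcal L(u,w(x))\le\sum_i\sigma_i(x)^2+\sqrt2\sum_i|u_i-x_i|\,\sigma_i(x).$$

**Proof** By the Fenchel–Young equality, the left side is $\sum_i\gamma_i$, where

$$\gamma_i=a_i^\top w(x)\,(x_i-u_i)+g_i(x_i)-g_i(u_i).$$

Let $h=|u_i-x_i|$. Moving $x_i$ a fraction $\theta\in(0,1]$ of the way to $u_i$ shows that $\sigma_i^2\ge\theta\gamma_i-\theta^2h^2/2$. If $\sigma_i=0$, let $\theta\to0$. Otherwise take $\theta=\min\{1,\sqrt2\sigma_i/h\}$. In both cases $\gamma_i\le\sigma_i^2+\sqrt2h\sigma_i$. □

Now fix a window and condition on the history before it. Suppose that $\mathcal U$ contains $\{D\le D(x^0)\}$ and lies within distance $R$ of the anchor. Write

$$E=D(x^0)-D^*,\quad E'=D(x^T)-D^*,\quad \ell=\ln n,$$
$$\psi=\frac1T+\frac{n\ell^2}{T^2},\qquad \phi=\frac1T+\frac1{J^3}.$$

We may assume $E>0$. Distinguishing $J\ge\ell^2$ from $J<\ell^2$ and using $\ell^4\le5n$ gives $\psi\le5\phi$.

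A superscript $t$ refers to the state before step $t$, $\mathbb E_t$ is expectation given the history before that step, and a bar is an average over $t=0,\dots,T-1$. On every run,

$$\sum_t\delta_t^2\le E,\qquad\sum_t\delta_t\le\sqrt{TE}. \tag{4.1}$$

Let $\sigma^t=\sigma(x^t)$, $S_t=\|\sigma^t\|_2^2$ and $B_t=\langle b^t,\sigma^t\rangle$. For $u\in\mathcal U$ and $z_i=|u_i-c_i|$, Lemma 4.1 gives

$$D(x^t)-\mathcal L(u,w(x^t))\le S_t+\sqrt2B_t+\sqrt2\langle z,\sigma^t\rangle. \tag{4.2}$$

The first two components of $p^t$ control the first two terms. Indeed, $S_t\le5n\,\mathbb E_t\delta_t^2$, and $B_t^2\le5R^2\,\mathbb E_t\delta_t^2$ by Cauchy–Schwarz. Thus

$$\mathbb E\bar S\le5E/J,\qquad\mathbb E\bar B\le R\sqrt{5E/T}. \tag{4.3}$$

The vector $z$ is unknown, so the last term has to be controlled for each coordinate separately.

**Definition 4.2** *Let $M=8\sqrt{nE}+4\sqrt{TE}/\ell$ and $W_t=n^{-t/T}\|\omega^t\|_1$. A time $t$ is* calm *if $W_t\le M$. Coordinate $i$ is* hidden *at time $t$ if $\sigma_i^t>Mp_i^t$, and $N_i$ is the number of such times. Put $y_i^t=\min\{\sigma_i^t,Mp_i^t\}$ at calm times and $y_i^t=0$ otherwise.*

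A hidden coordinate offers much more progress than its probability reflects. The score $v$ prevents this from lasting, and the score $\omega$ handles the remaining coordinates.

**Lemma 4.3** *At least $3T/4$ times are calm. Moreover, for every $i$,*

$$\mathbb EN_i\le10n,\qquad\mathbb E\bar y_i\le K\sqrt{E\psi},\qquad\mathbb E\exp\Big(\frac1{2M}\sum_ty_i^t\Big)\le n^{18}.$$

**Proof** We have $W_t=\sum_{r<t}e^{-\ell(t-r)/T}\delta_r$ and $\sum_{j\ge1}e^{-\ell j/T}\le T/\ell$. By (4.1), $\bar W\le\sqrt{TE}/\ell\le M/4$, which proves the first claim.

Next let $m_t=\frac15(\frac1n+v_i^t/E)$. This sequence is nondecreasing, and $\frac1{5n}\le m_t\le p_i^t$ because $\|v^t\|_1\le E$. If $i$ is drawn while hidden, then

$$m_{t+1}-m_t=\frac{(\sigma_i^t)^2}{5E}>\frac{M^2m_t^2}{5E}\ge\frac{64}{25}m_t.$$

So $m_t$ more than doubles at each such draw, and on every run

$$\sum_t\frac{\mathbf 1[i_t=i,\ i\text{ hidden at }t]}{p_i^t}\le5n\big(1+\tfrac12+\tfrac14+\cdots\big)=10n.$$

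The expectation of the left side is $\mathbb EN_i$.

Finally, let $Y_t=\mathbf 1[i_t=i]\,y_i^t/(Mp_i^t)\in[0,1]$, so that $\mathbb E_tY_t=y_i^t/M$. Put $\rho=M/n$. At a calm time,

$$5Mp_i^t\ge\rho+n^{-t/T}\omega_i^t\ge n^{-t/T}(\rho+\omega_i^t).$$

Since $\min\{1,5a\}\le6\ln(1+a)$ for $a\ge0$, at all times

$$Y_t\le\min\Big\{1,\ 5\,\frac{\omega_i^{t+1}-\omega_i^t}{\rho+\omega_i^t}\Big\}\le6\ln\frac{\rho+\omega_i^{t+1}}{\rho+\omega_i^t}.$$

By (4.1), $\omega_i^T\le n\sqrt{TE}$, so $1+\omega_i^T/\rho\le1+n^2\ell/4\le n^3$. Hence $\sum_tY_t\le18\ell$ on every run. Taking expectations gives

$$\mathbb E\bar y_i\le18\ell M/T\le K\sqrt{E\psi}.$$

As $e^{-a}\le1-a/2$ on $[0,1]$, we also have $\mathbb E_t\exp(\frac12\mathbb E_tY_t-Y_t)\le1$. Therefore $\mathbb E\exp(\frac12\sum_t\mathbb E_tY_t-\sum_tY_t)\le1$, which yields the last claim. □

**Lemma 4.4 (Core lemma)** *Let $\tau_s$ be the Euclidean norm of $\alpha^*-c$ after its $s$ largest entries in absolute value are deleted. For every integer $s\ge0$,*

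$$\mathbb EE'\le\frac{80(s+1)}JE+K\sqrt E\Big(R\sqrt\psi+\frac{\tau_s}J\Big). \tag{4.4}$$

*In particular, for $J\ge2560$,*

$$\mathbb EE'\le\frac E{32}+KR\sqrt{E\phi}. \tag{4.5}$$

**Proof** Take $u=\alpha^*$ in (4.2). Its left side is then at least $E'$ for every $t$. Let $I$ be the set of deleted entries, and put

$$V_t=B_t+\langle z,y^t\rangle,\qquad H_t=\sum_{i\notin I}z_i^2\,\mathbf 1[i\text{ hidden at }t].$$

Lemma 4.3 and (4.3) give $\mathbb E\bar V\le KR\sqrt{E\psi}$ and $\mathbb E\bar H\le10\tau_s^2/J$.

The event $\sum_{i\in I}N_i>T/8$ has probability at most $80s/J$. On it we use $E'\le E$.

Outside this event, discard the times that are not calm, those at which some $i\in I$ is hidden, and those at which one of $S_t,V_t,H_t$ exceeds eight times its average. The discarded fraction is at most $\frac14+\frac18+\frac38<1$. At a remaining time, $\langle z,\sigma^t\rangle\le\langle z,y^t\rangle+\sqrt{H_tS_t}$, so

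$$E'\le8\bar S+8\sqrt2\,\bar V+8\sqrt2\sqrt{\bar H\bar S}.$$

Taking expectations and using Cauchy–Schwarz proves (4.4).

The $(s+1)$-st largest entry of $z$ is at most $R/(s+1)$, so $\tau_s^2\le R^2/(s+1)$. Choosing $s+1=\lfloor J/2560\rfloor$ gives (4.5). □

### 4.2 Strongly convex objectives

**Theorem 4.5** *Suppose $D(\alpha)-D^*\ge\frac\mu2\|\alpha-\alpha^*\|_A^2$ on the initial level set, and let $\Gamma_\mu=\max\{1,1/(\beta\mu)\}$. A window anchored at its starting point, of length $T\ge K(\Gamma_\mu+n\Gamma_\mu^{1/3})$, at least halves the expected suboptimality.*

**Proof** The current level set lies within distance $\sqrt{8E/\mu}$ of $x^0$. With this radius, (4.5) reads $\mathbb EE'\le(\frac1{32}+K\sqrt{\Gamma_\mu\phi})E$. □

For $\Gamma_\mu\ge n^{3/2}$ this is, up to a constant, the Gauss–Southwell–Lipschitz rate of [9], at one column access per step.

### 4.3 General convex objectives

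**Theorem 4.6 (Main theorem)** *Under (3.1), the iterates of Algorithm 2 satisfy, for all $t\ge n$,*

$$\mathbb E\big[D(\alpha^{(t)})-D^*\big]\le K\,\frac{R^2}\beta\Big(\frac1t+\frac{n^3}{t^3}\Big).$$

*Hence $O(\Gamma+n\Gamma^{1/3})$ iterations give expected suboptimality $\varepsilon$.*

**Proof** Let $x=\alpha^{(n)}$. Coordinate $i$ was last updated at step $i$, so $-a_i^\top w(\alpha^{(i)})\in\partial g_i(x_i)$. Convexity and smoothness give

$$D(x)-D^*\le\sum_ia_i^\top\big(w(x)-w(\alpha^{(i)})\big)(x_i-\alpha_i^*)\le4R^2. \tag{4.6}$$

Let $e_j$ be the expected suboptimality at iteration $n2^j$, and let $\phi_j$ be the value of $\phi$ for $J=2^j$. For $j\ge12$, inequality (4.5) and Young's inequality yield

$$e_{j+1}\le e_j/16+KR^2\phi_j.$$

Since $\phi_j\le8\phi_{j+1}$, the ratios $r_j=e_j/(R^2\phi_j)$ obey $r_{j+1}\le r_j/2+8K$. For $j\le12$ they are bounded by (4.6) and monotonicity, so they are bounded for all $j$. Monotonicity extends the estimate to the iterations inside a window. □

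#### 4.3.1 Duality gap

A certificate for a window is built as follows.

1. In each epoch, mark one time uniformly at random, independently of everything else.
2. Compute $\sigma^t$ at the marked times. This takes $T$ additional line searches.
3. Keep the marked times at which both $W_t$ and $S_t$ are at most four times their means over the marked times.
4. Let $\bar w$ be the average of $w(x^t)$ over the kept times.

**Theorem 4.7** *For the window of length $T$ in Algorithm 2,*

$$\mathbb E\,G_{\mathcal U}(\alpha^{(2T)},\bar w)\le K\,\frac{R^2}\beta\Big(\frac1T+\frac{n^3\ln^2n}{T^3}\Big).$$

**Proof** At least $J/2$ times are kept. Write $\operatorname{av}$ for the average over them. By (4.2), monotonicity and concavity of $\mathcal L(u,\cdot)$, the gap is at most the computable number

$$U=\operatorname{av}(S_t+\sqrt2B_t)+\sqrt2R\max_i\operatorname{av}\sigma_i^t.$$

The first part has expectation at most $2\,\mathbb E(\bar S+\sqrt2\bar B)$, which (4.3) bounds.

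For the second part, we first check that the kept times are calm. There is one mark per epoch, so for each $r$ the sum of $e^{-\ell(t-r)/T}$ over marked $t>r$ is at most $2+J/\ell$. The mean of $W_t$ over the marks is therefore at most $(2/J+1/\ell)\sqrt{TE}\le M/4$.

Let $X_i^t=\min\{1,5n\sigma_i^t/M\}$ at calm times and $X_i^t=0$ otherwise. Since $p_i^t\ge1/(5n)$, we have $X_i^t\le5ny_i^t/M$. Given the run, the marks are independent, and $1.1^a\le1+a/10$ on $[0,1]$. Hence

$$\mathbb E\Big[1.1^{\sum_{t\text{ marked}}X_i^t}\,\Big|\,\text{run}\Big]\le\exp\Big(\frac1{10n}\sum_tX_i^t\Big)\le\exp\Big(\frac1{2M}\sum_ty_i^t\Big).$$

Put $Q=\max_i\sum_{t\text{ marked}}X_i^t$. Lemma 4.3 gives $\mathbb E\,1.1^Q\le n^{19}$, and so $\mathbb EQ^2\le K\ell^2$.

Let $\hat S$ be the mean of $S_t$ over the marks, so that $\mathbb E\hat S\le5E/J$. At a kept time, $\sigma_i^t\le X_i^t(M/n+2\sqrt{\hat S})$. By Cauchy–Schwarz,

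$$\mathbb E\max_i\operatorname{av}\sigma_i^t\le\frac2J\,\mathbb E\Big[Q\Big(\frac Mn+2\sqrt{\hat S}\Big)\Big]\le K\sqrt E\Big(\sqrt\psi+\frac\ell{J^{3/2}}\Big).$$

Altogether, conditionally on the start of the window,

$$\mathbb EU\le K\Big(\frac EJ+R\sqrt{E\,\big(1/T+\ell^2/J^3\big)}\Big). \tag{4.7}$$

Jensen's inequality and Theorem 4.6 finish the proof. □

The next result uses the assumptions and the gap of [1], while $R$ may still be the radius of the level set.

**Theorem 4.8** *Let the $g_i$ have bounded supports. Suppose that $q_i^t>0$ whenever $\kappa_i^t\ne0$, and that*

$$\mathbb E\,\frac1\beta\sum_{i:\,\kappa_i^t\ne0}\frac{\|a_i\|^2(\kappa_i^t)^2}{q_i^t}\le\bar F$$

*at all times. If $t$ is uniform in a window of Algorithm 2 of length $T\ge n^{3/2}$, then*

$$\mathbb E\,G(x^t)\le K\Big(\frac{\sqrt{\bar FR^2/\beta}}T+\frac{nR^2}{\beta T^2}\Big).$$

**Proof** Lemma 4.1 gives $G(x^t)\le S_t+\sqrt2\sum_i|\kappa_i^t|\sigma_i^t$. Also $\sum_iq_i^t(\sigma_i^t)^2\le5\,\mathbb E_t\delta_t^2$. By Cauchy–Schwarz, (4.1) and (4.3),

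$$\mathbb EG(x^t)\le\frac{5n\,\mathbb EE}T+\sqrt{\frac{10\bar F\,\mathbb EE}T}.$$

For $T\ge n^{3/2}$, Theorem 4.6 gives $\mathbb EE\le KR^2/T$. □

**Remark 4.9** *Let $C=\sum_iL_i\|a_i\|$, and take $q_i=L_i\|a_i\|/C$. The leading term $C^2/(\beta\varepsilon)$ of [1] becomes $CR/(\beta\varepsilon)$, and $R\le2C$ always. For short runs nothing is lost either: inside the windows $p^t\ge q^t/5$ and $p_i^t\ge1/(5n)$, so [1, Theorem 4.8] still applies with $5\bar F$.*

#### 4.3.2 Dependence on the solution

The factor $\Gamma^{1/3}$ improves when the solution is nearly sparse. Let $\tau_s$ be the Euclidean norm of $(\|a_i\||\alpha_i^*-\alpha_i^{(0)}|)_i$ without its $s$ largest entries.

**Corollary 4.10** *After the initial pass, $\lceil\log_2(8\Gamma)\rceil$ windows with anchor $\alpha^{(0)}$ and length*

$$T\ge K\Big(\Gamma+n\ln^2n+n\min_s\big(s+\tau_s/\sqrt{\beta\varepsilon}\big)\Big)$$

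*give expected suboptimality $\varepsilon$.*

**Proof** By (4.4), $\mathbb EE'\le E/4+\frac12\sqrt{E\varepsilon}\le E/2+\varepsilon/4$. Iterate this from (4.6). □

The level set can also be replaced by the distance to a solution, if a vanishing $\ell_1$ term is added to the objective.

**Corollary 4.11** *Drop (3.1), and suppose that a minimizer $\alpha^*$ exists. Let $R_0\ge\|\alpha^*-\alpha^{(0)}\|_A$ and $\varepsilon_0\ge D(\alpha^{(0)})-D^*$ be known, and put $\Gamma_0=R_0^2/(\beta\varepsilon)$. An $\varepsilon$-suboptimal point can be found with*

$$O\big(\Gamma_0+n(\Gamma_0\ln^2n)^{1/3}+n\ln(2+\varepsilon_0/\varepsilon)\big)$$

*line searches in expectation.*

**Proof** The function $D_\theta=D+\theta\|\cdot-\alpha^{(0)}\|_1$ has the form (1.1). Start with $\theta=\varepsilon_0/R_0$, and maintain $D_\theta(x)\le D^*+4\theta R_0$ at the current point $x$. The level set of $D_\theta$ then lies within $4R_0$ of $\alpha^{(0)}$, and $E\le4\theta R_0$.

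By (4.7) and Markov's inequality, a window on $D_\theta$ of length $O(n+R_0/\theta+n(\ell^2R_0/\theta)^{1/3})$ gives $U\le\theta R_0$ with probability at least $1/2$. Repeat until this happens. Then

$$D_\theta(x)\le D_\theta(\alpha^*)+\theta R_0\le D^*+2\theta R_0,$$

so the invariant holds for $\theta/2$. Stop if $2\theta R_0\le\varepsilon$, and otherwise halve $\theta$. Summing over the stages gives the bound. □

### 4.4 Theoretical comparison of sampling schemes

Call a sampling rule *local* if it knows $\beta$, the norms $\|a_i\|$ and the $g_i$, and learns about the instance only by updating or *probing* coordinates. A probe of $i$ returns $a_i^\top w$ and the outcome of the line search at the current iterate, without moving. The rule may be randomized and may use unlimited computation.

Greedy selection and all schemes of [1] are local, with $n$ probes per recomputation of the distribution. Algorithm 2 with uniform $q^t$ is local and makes no probes.

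**Theorem 4.12** *Let $n\ge2$ and $\Gamma\ge234$. For every local rule there are a box-constrained least squares problem and an accuracy $\varepsilon$, with $R^2/(\beta\varepsilon)\le\Gamma$, on which SCD needs $\Omega(\Gamma+n\Gamma^{1/3})$ updates and probes to reach expected suboptimality $\varepsilon$. For a distribution fixed before any probe, it needs $\Omega(n\Gamma)$ updates.*

**Proof** In both instances below, $\beta=1$, $\alpha^{(0)}=0$, every $g_i$ is the indicator of $[0,1]$, and all columns have equal norms.

*First instance.* Let $\eta=100/\Gamma$, $\varepsilon=\eta/4$ and

$$D(x)=\tfrac12(x_1-x_2)^2+\tfrac\eta2(x_1+x_2-2)^2+\tfrac{1+\eta}2\Big(\sum_{i>2}x_i\Big)^2.$$

Then $D(0)=2\eta$, $D^*=0$ and $R\le\sqrt2(2+\sqrt2)<5$. An exact step of length $h$ lowers $D$ by at least $h^2/2$. After $m$ updates of the first two coordinates, Cauchy–Schwarz therefore gives $x_1+x_2\le\sqrt{4\eta m}$. So $D(x)>2\varepsilon$ while $m<1/(4\eta)$, and every rule needs $\Omega(\Gamma)$ updates.

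For a fixed distribution, place these two variables at its two least likely indices. After at most $n/(16\eta)$ iterations we have $\mathbb Em\le1/(8\eta)$. Hence $m<1/(4\eta)$ with probability at least $1/2$, which proves $\Omega(n\Gamma)$.

*Second instance.* Let $k=\lfloor(\Gamma/234)^{1/3}\rfloor$. If $2k>n$, then $n\Gamma^{1/3}=O(\Gamma)$ and we are done. Otherwise let $\varepsilon=1/(13k)$ and

$$D(x)=\tfrac12\Big[(1-x_1)^2+\sum_{j<2k}(x_j-x_{j+1})^2+x_{2k}^2\Big]+\Big(\sum_{i>2k}x_i\Big)^2,$$

with the variables relabeled by a uniformly random permutation. Here $R\le\sqrt2(2k+1)$, so $R^2/\varepsilon\le234k^3\le\Gamma$. We have $D^*=1/(4k+2)$, and $x_k=0$ forces $D(x)\ge1/(2k)$. The suboptimality is thus at least $1/(4k)$ until $x_k$ moves.

Say that $x_j$ is *found* when it is first updated or probed while its partial derivative is nonzero. The variables are found in the order $x_1,x_2,\dots$, and an unfound variable other than the next one always returns zero. Given the history up to finding $x_j$, where $0\le j<k$, the label of $x_{j+1}$ is uniform among $n-j\ge n/2$ indices. It is therefore found within the next $n/4$ operations with probability at most $1/2$.

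Finding $x_k$ within $nk/16$ operations requires at least $3k/4$ such short waits. By Markov's inequality this has probability at most $2/3$. The expected suboptimality after $nk/16$ operations is then at least $1/(12k)>\varepsilon$, and the same holds for some fixed permutation. The harder of the two instances gives the claim. □

## 5 Applications

In this section $\alpha^{(0)}=0$ and $\|a_i\|\le1$.

### 5.1 Hinge loss SVM

Let $P^*$ be the minimum of $\frac\lambda2\|w\|_2^2+\frac1n\sum_i[1-a_i^\top w]_+$, with the labels absorbed into the $a_i$. The dual is

$$D(\alpha)=\frac1{2\lambda}\|A\alpha\|_2^2-\|\alpha\|_1\quad\text{on }[0,1/n]^n,$$

so $\beta=\lambda$. If $D(\alpha)\le0$, then $-P^*\le D(\alpha/2)\le-\|\alpha\|_1/4$. Thus $R\le4P^*$, and the leading term of Theorem 4.6 is $(P^*)^2/(\lambda\varepsilon)$. The importance sampling bound of [1] is $1/(\lambda\varepsilon)$, and $P^*\le1$.

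### 5.2 Lasso

Let $f\ge0$, $g_i=\lambda|\cdot|$ and $B=f(0)/\lambda$. We can take $\mathcal U=\{\|u\|_1\le B\}$, so that $R=B$, $\Gamma=B^2/(\beta\varepsilon)$ and

$$G_{\mathcal U}(\alpha,w)=D(\alpha)+f^*(w)+B\big[\|A^\top w\|_\infty-\lambda\big]_+.$$

The analysis in [1] bounds each coordinate by $B$ separately. It gives $\bar F=O(n^2B^2/\beta)$ for importance sampling, and $\bar F=O(m^2B^2/\beta)$ for adaptive sampling with at most $m$ nonzero residuals.

### 5.3 Comparison of computational complexity

An iteration changes one entry of each of $b$, $v$ and $\omega$. Three sum trees therefore support sampling and updating in $O(\log n)$ operations. Table 5.1 lists guarantees for the Lasso, omitting warm-up terms.

*Table 5.1: Cost of reaching suboptimality $\varepsilon$, up to constants.*

| Method | Iterations | Column accesses |
|---|---|---|
| Importance sampling [1] | $n^2\Gamma$ | $n^2\Gamma$ |
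| Ada-uniform sampling [1] | $m^2\Gamma$ | $nm^2\Gamma$ |
| Uniform sampling [3] | $n\Gamma$ | $n\Gamma$ |
| Exact greedy selection [10] | $\Gamma$ | $n\Gamma$ |
| Accelerated coordinate descent [16, 17] | $n\sqrt\Gamma$ | $n\sqrt\Gamma$ |
| **Algorithm 2** | $\Gamma+n\Gamma^{1/3}$ | $\Gamma+n\Gamma^{1/3}$ |

## 6 Conclusion

When the work of choosing coordinates is counted, the worst-case complexity of SCD with local adaptive sampling is $\Theta(\Gamma+n\Gamma^{1/3})$. A scheme that records only the outcomes of its own steps attains it. The lower bound concerns sampling rules for SCD, and methods with momentum remain faster at very high accuracy. We have not optimized the constants or run experiments, and we do not know whether the logarithm in Theorem 4.7 is necessary.
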